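\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\def\d{\,\mathrm{d}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title{The Price of the Black Box:\\ Sharp Rates for Extrapolated Quadrature of Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Black box probabilistic numerics} infers a quantity of interest from the final outputs of a numerical method run at several resolutions. We determine how accurate this can be at a given total cost. The task is to integrate over $[0,1]$ a function from a Hilbert space of functions analytic in a strip of half-width $\rho$, and the outputs are Riemann, midpoint or trapezoidal sums. With $N$ steps in total, the least worst-case error of any extrapolation, adaptive and nonlinear ones included, is $\exp(-(\gamma(\rho)+o(1))\sqrt N)$. No other composite rule with symmetric nodes does better, whereas access to the individual function values gives geometric convergence. A Gaussian process whose error covariance is built from $\rho$ and the rule attains the limit in exact arithmetic. For $\rho\ge1$ we find $\gamma(\rho)$ explicitly and show that the optimal step numbers form an essentially unique block of consecutive integers. For $\rho<1$ we determine $\gamma(\rho)$ to within $2.5\%$. For every $\rho$, both the harmonic step sequence and polynomial Richardson extrapolation of trapezoidal sums have a strictly smaller exponent.
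\end{abstract}

\section{Introduction}

Probabilistic numerical methods usually condition a prior on the intermediate calculations of an algorithm. Teymur, Foley, Breen, Karvonen and Oates \cite{bbpn} proposed to keep only its final outputs. Their \emph{black box probabilistic numerics} (BBPN), anticipated in \cite{breen}, fits a \emph{Gaussian process} (GP) to the outputs at several step sizes $h$ and predicts the value at $h=0$. They proved that two runs can gain one order of convergence, observed no loss of accuracy against other probabilistic methods, and left open how to choose resolutions under a budget. Oates et al.\ \cite{pre} obtained acceleration of arbitrary order, and Oates, Howey and Karvonen \cite{spre} reduced the number of runs that this requires. These results are upper bounds for a design that is shrunk towards $h=0$. They do not say what accuracy a given budget can buy, and \cite{pre} notes that the choice of resolutions under a budget had not been studied systematically.

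This article answers these questions for the example that introduces BBPN in \cite{bbpn}, the extrapolation of Riemann sums, when the integrand is analytic in a strip of half-width $\rho$. The lower bound also covers the final states of Runge--Kutta methods with constant steps and abscissae in $[0,1]$.

There are three main findings: (1) discarding intermediate calculations raises the cost of accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ to $(\gamma(\rho)^{-2}+o(1))\log^2(1/\varepsilon)$; (2) BBPN with a suitable prior attains this cost, constant included, while polynomial extrapolation of trapezoidal sums does not; (3) for $\rho\ge1$ the constant and the asymptotically optimal design are explicit. The main limitations are: (1) the analysis assumes exact arithmetic, and (2) the optimal prior depends on $\rho$ and on the rule, and is not the default Mat\'ern model of \cite{bbpn}.

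Section~\ref{sec:gold} describes the loss to be measured and the earlier work on it. Section~\ref{sec:method} states the limit and shows how BBPN attains it. Section~\ref{sec:assess} compares classical methods with the limit, and Section~\ref{sec:disc} concludes. All proofs are in the appendices.

\section{The Price of Gold}\label{sec:gold}

The quantity of interest is $I(f)=\int_0^1f(x)\d x$. For $\rho>0$, let $H_\rho$ be the space of real functions $f(x)=\int\hat f(\xi)e^{2\pi i\xi x}\d\xi$ with
\[
\|f\|^2=\int_{\mathbb R}|\hat f(\xi)|^2e^{4\pi\rho|\xi|}\d\xi<\infty .
\]
These functions are analytic in $|\Im z|<\rho$. The reproducing kernel is the Cauchy kernel
\[
k_\rho(x,y)=\frac{2\rho/\pi}{4\rho^2+(x-y)^2}.
\]
The \emph{error} of a method means its worst-case error over $\|f\|\le1$. The following standard fact, proved in Appendix~\ref{app:open}, shows what is possible when the box is open.

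\begin{proposition}\label{prop:open}
There is a quadrature rule on the nodes $0,\frac1N,\dots,\frac{N-1}N$ of a single Riemann sum with error at most $C_\rho2^{-N/\lceil2/\rho\rceil}$.
\end{proposition}

Bayesian quadrature with kernel $k_\rho$ uses the optimal weights on these nodes, so it is at least as accurate. An extrapolation method sees one number per run instead. The classical method \cite{richardson,brs} takes trapezoidal or midpoint sums whose step numbers lie in a set $S$, and interpolates them by a polynomial in $h^2$. This gives the sum with $n$ steps the weight
\begin{equation}\label{eq:rich}
w_n=\prod_{n'\in S\setminus\{n\}}\frac{n^2}{n^2-n'^2}.
\end{equation}
The usual choices of $S$ are geometric sequences \cite{brs} and the harmonic sequence $1,2,\dots,k$ \cite{deuflhard,sidi}. A connection with optimal estimation was drawn by Stetter \cite{stetter}.

Since $k$ distinct step numbers sum to at least $k(k+1)/2$, cancelling $k$ error terms has quadratic cost. Low, Kliuchnikov and Wiebe \cite{low} use this count for multiproduct formulae. It suggests a rate $e^{-C\sqrt N}$, but it bounds the number of runs and not the error. Lower bounds for quadrature of analytic functions, such as \cite{goda}, do not close the gap either. They count point evaluations, and Proposition~\ref{prop:open} shows that there are enough of these. We know of no earlier sharp lower bound on the error of extrapolated quadrature in terms of its total cost.

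\section{Methodology}\label{sec:method}

The error of an extrapolation rule turns out to be governed by a rational function whose poles are the step numbers. The design chooses the poles and the weights choose the zeros. For large budgets this becomes a problem of logarithmic potential theory with an external field \cite{safftotik}. Because the poles are distinct integers, their density is bounded by one. Constraints of this kind are familiar from discrete orthogonal polynomials \cite{rakhmanov,dragnev}.

\subsection{Notation and Setup}

\begin{definition}
A \emph{composite rule} has finitely many nodes $\tau_l\in[0,1]$ and real weights $b_l$ with $\sum_lb_l=1$. Its output with $n$ steps is
\[
q_n(f)=\frac1n\sum_{j=0}^{n-1}\sum_lb_l\,f\Big(\frac{j+\tau_l}{n}\Big).
\]
This run costs $dn$, where $d$ is the number of distinct nodes modulo $1$. The rule has \emph{symmetric nodes} if the set of nodes modulo $1$ is invariant under $\tau\mapsto-\tau$.
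\end{definition}

We call the left and right Riemann sums and the midpoint and trapezoidal rules \emph{elementary}. They have $d=1$ and symmetric nodes. The Newton--Cotes, Gauss and Lobatto rules also have symmetric nodes. A consistent Runge--Kutta method with abscissae in $[0,1]$, applied with $n$ equal steps to $y'=f(x)$, $y(0)=0$, has a composite rule as its final state.

A \emph{black box method} with budget $N$ selects step numbers, possibly adaptively, of total cost at most $N$. It observes only the corresponding outputs $q_n(f)$ and returns an arbitrary function of them. Let $e_N$ be the least error of a deterministic black box method. A \emph{design} is a finite set $S$ of positive integers, and we put
\[
e(S)=\min_w\Big\|I-\sum_{n\in S}w_nq_n\Big\|_{H_\rho^*}.
\]
A sequence of methods with budgets $N$ and errors $\varepsilon_N$ has \emph{exponent} $\limsup_NN^{-1/2}\log(1/\varepsilon_N)$. Throughout, $c=2\pi\rho$.

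\subsection{A Limit for Black Box Methods}

\begin{definition}\label{def:feas}
Let $\mu,\nu$ be compactly supported measures on $[0,\infty)$ of equal finite mass, where $\nu$ has a density bounded by $1$, and let $F\in\mathbb R$. The triple $(\mu,\nu,F)$ is \emph{feasible} if
\begin{equation}\label{eq:feas}
u(x):=\int\log|x^2-t^2|\d(\mu-\nu)(t)\le cx-F\qquad\text{for all }x\ge0 .
\end{equation}
Its \emph{cost} is $\int t\d\nu(t)$. Let $\gamma(\rho)$ be the supremum of $F$ over feasible triples of cost at most $1$.
\end{definition}

Here $\nu$ describes the step numbers and $\mu$ the zeros, both on the scale $\sqrt N$. Theorem~\ref{thm:const} shows that $0<\gamma(\rho)<\infty$.

\begin{theorem}\label{thm:lower}
Fix $\rho>0$ and a composite rule with symmetric nodes. There is a constant $C$ such that
\[
e_N\ge N^{-C}e^{-\gamma(\rho)\sqrt N}\qquad\text{for all }N\ge2 .
\]
For any other composite rule the same holds with $\sqrt{2N}$ in place of $\sqrt N$.

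Moreover, let $f\sim\mathcal{GP}(0,k_\rho)$, and for each $N$ let $\hat I_N$ be the output of a measurable, possibly randomised, black box method with budget $N$. Then almost surely $|\hat I_N-I(f)|\ge N^{-2}e_N$ for all large $N$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The last statement shows that the limit applies to typical integrands as well as to the worst ones.

\subsection{Gaussian Process BBPN Attains the Limit}

As in \cite{bbpn}, model the output at $h=1/n$ by $Q(h)=Q^*+E(h)$, with $Q^*$ and $E$ independent.

\paragraph{Priors for $Q^*$ and $E$:}
We give $Q^*$ the flat prior used in \cite{pre}. We take $E\sim\mathcal{GP}(0,k_E)$, where $E(0)=0$ and
\begin{equation}\label{eq:kE}
k_E(1/n,1/n')=\langle q_n-I,\;q_{n'}-I\rangle_{H_\rho^*}.
\end{equation}
This is computed by applying $q_n-I$ and $q_{n'}-I$ to the two arguments of $k_\rho$, and it needs no evaluation of $f$. Let $K$ be the matrix of $k_E$ on a nonempty design $S$, and let $\mathbf q$ be the vector of outputs. By \cite[eq.~(6)]{pre}, the posterior mean and variance of $Q(0)$ are
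\[
m_S=\frac{\mathbf 1^\top K^{-1}\mathbf q}{\mathbf 1^\top K^{-1}\mathbf 1},\qquad v_S=\frac1{\mathbf 1^\top K^{-1}\mathbf 1}.
\]

\begin{theorem}\label{thm:upper}
Fix $\rho>0$ and an elementary rule. The matrix $K$ is invertible and the error of $m_S$ equals $\sqrt{v_S}$. If $S_N$ minimises $v_S$ among designs of cost at most $N$, then
\[
\lim_{N\to\infty}\frac{\log\sqrt{v_{S_N}}}{\sqrt N}=\lim_{N\to\infty}\frac{\log e_N}{\sqrt N}=-\gamma(\rho).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. In particular, the independence of $Q^*$ and $E$, adopted in \cite{bbpn} for convenience, costs nothing in the exponent.

\paragraph{The constant and the optimal design:}
On $(0,\infty)$ the function $\theta/\cosh\theta$ increases from $0$ to a single maximum and then decreases to $0$. Hence there is a unique pair $0<\theta_1<\theta_2$ with
\begin{equation}\label{eq:theta}
\frac{\theta_1}{\cosh\theta_1}=\frac{\theta_2}{\cosh\theta_2},\qquad\sinh\theta_2-\sinh\theta_1=2\rho .
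\end{equation}
Put
\[
\bar\gamma(\rho)=\sqrt{8(\theta_2^2-\theta_1^2)},\qquad A=4\theta_1/\bar\gamma(\rho),\qquad B=4\theta_2/\bar\gamma(\rho).
\]

\begin{theorem}\label{thm:const}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\rho>0$ we have $\gamma(\rho)\le\bar\gamma(\rho)$, with equality if $\rho\ge1$.
\item[(b)] If $\rho\le1$, then $4.50\sqrt\rho<\gamma(\rho)<4.61\sqrt\rho$.
\item[(c)] Let $\rho\ge1$ and let the rule be elementary. For large $N$ there is a design of cost at most $N$, consisting of the consecutive integers from $A\sqrt N+O(1)$ to $B\sqrt N+O(1)$, on which $m_S$ has error at most $N^Ce^{-\gamma(\rho)\sqrt N}$. Any designs $S_N$ of cost at most $N$ with $N^{-1/2}\log e(S_N)\to-\gamma(\rho)$ differ from this block in $o(\sqrt N)$ elements.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:extremal}. For $\rho=1$ we have $\gamma\approx4.506$, and the optimal step numbers run from about $0.68\sqrt N$ to about $1.57\sqrt N$. The cheapest runs are not worth their cost.

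\begin{remark}
Sharing function values between runs does not restore geometric convergence. Riemann sums with step numbers in $S$ use at least $\sum_{n\in S}\varphi(n)$ distinct nodes, where $\varphi$ is Euler's function, and $n/\varphi(n)=O(\log\log n)$. With $N$ distinct nodes, Theorem~\ref{thm:lower} therefore still gives an error of at least $\exp(-C\sqrt{N\log\log N})$ for large $N$.
\end{remark}

\section{Theoretical Assessment}\label{sec:assess}

We now compare three conventional choices with the limit: the step sequence, the interpolant and the order of the rule. The proofs are in Appendix~\ref{app:assess}.

\subsection{Step Sequences}

\begin{corollary}\label{cor:seq}
Fix $\rho>0$ and an elementary rule. Any methods that use the harmonic designs $\{1,\dots,k\}$ have exponent at most $\sqrt8\arsinh(2\rho)$, which is less than $\gamma(\rho)$. Any methods that use $O(\log N)$ runs have error at least $\exp(-C\log^2N)$.
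\end{corollary}

The second statement covers the Romberg and Bulirsch sequences. The loss from the harmonic sequence is large for narrow strips, where its exponent is $O(\rho)$ and the optimal one is of order $\sqrt\rho$.

\subsection{Polynomial Extrapolation}

\begin{corollary}\label{cor:poly}
Fix $\rho>0$ and the midpoint or trapezoidal rule. For any sequence of designs, polynomial extrapolation \eqref{eq:rich} has exponent less than $\gamma(\rho)$. The exponent is also at most $4\sqrt{\pi\rho/e}<4.31\sqrt\rho$.
\end{corollary}

The guarantee in \cite{bbpn} is that a GP can match the order of Richardson's method. Here the GP, on its optimal design, beats that method on every design of equal budget, by a factor exponential in $\sqrt N$.

\subsection{Higher-Order Rules}

\begin{corollary}\label{cor:simpson}
Fix $\rho>0$. For Simpson's rule, $N^{-1/2}\log e_N\to-\gamma(\rho)/\sqrt2$.
\end{corollary}

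On $y'=f(x)$, the classical fourth-order Runge--Kutta method reduces to Simpson's rule and Euler's method to a Riemann sum. For large budgets the first-order method is therefore the better source of data for this problem.

\section{Discussion}\label{sec:disc}

For elementary rules and integrands in $H_\rho$, we have found the best exponent that black box extrapolation can achieve, together with a GP that achieves it. The square root in the rate comes from the information that is discarded, so no choice of statistical model can remove it.

The lower bound concerns one scalar output from each run of a fixed rule with equal steps. It does not cover solvers that adapt their mesh or raise their order internally, or that report whole trajectories. The upper bound ignores rounding error and the cost of computing the weights, which do not depend on $f$.

Three questions remain open: an exact formula for $\gamma(\rho)$ when $\rho<1$, the best exponent when the weights must be well conditioned, and whether a prior with hyperparameters learned from the outputs can attain $\gamma(\rho)$.

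\newpage
\appendix
\section*{Supplementary Material}

Constants $C$ may depend on $\rho$ and the rule, and may change from line to line. They never depend on $N$, the design or the weights. For $N\ge2$, the notation $X\lesssim Y$ means $X\le N^CY$. We write $z=x+iy$ and $\sinc z=\sin(\pi z)/(\pi z)$.

\section{Proof of Proposition~\ref{prop:open}}\label{app:open}

Let $\|f\|\le1$. By Cauchy--Schwarz and $(2j)!\le4^jj!^2$,
\[
|f^{(j)}(x)|\le\Big(\int(2\pi\xi)^{2j}e^{-4\pi\rho|\xi|}\d\xi\Big)^{1/2}\le Cj!\rho^{-j}.
\]
Split $[0,1)$ into $M=\lceil2/\rho\rceil$ equal half-open intervals. Each contains at least $j=\lfloor N/M\rfloor$ nodes. On each interval, polynomial interpolation at $j$ of them has uniform error at most $C(M\rho)^{-j}\le C2^{-j}$. Integrating the interpolants gives the rule. \qed

\section{Preliminaries}

\subsection{The Error in Frequency Space}

For a design $S$ and real weights $w$, put
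\[
\mathcal L=\sum_{n\in S}w_nq_n-I,\qquad\varepsilon=\|\mathcal L\|_{H_\rho^*},\qquad\Psi(z)=\mathcal L\big(\cos2\pi z(\cdot-\tfrac12)\big).
\]
The function $\Psi$ is entire and even. Since $\varepsilon^2=\int|\mathcal L(e^{2\pi ix(\cdot-1/2)})|^2e^{-2c|x|}\d x$,
\begin{equation}\label{eq:L2}
\int_{\mathbb R}\Psi(x)^2e^{-2c|x|}\d x\le\varepsilon^2 .
\end{equation}
Equality holds if the rule is \emph{mirror-symmetric}, meaning that nodes and weights are invariant under $\tau\mapsto1-\tau$. Define
\[
a_m=\sum_lb_l\cos(2\pi m\tau_l),\qquad W=\sum_{n\in S}w_n,\qquad R(z)=\sum_{n\in S}\frac{w_nz^2}{z^2-n^2}.
\]
Summing a geometric series gives
\[
q_n\big(\cos2\pi z(\cdot-\tfrac12)\big)=\frac{\sin\pi z}{n\sin(\pi z/n)}\sum_lb_l\cos\frac{2\pi z(\tau_l-\frac12)}n .
\]
For $|\theta|\le\pi$, the Fourier series of $\cos v\theta$ gives
\[
\frac{\pi v\cos v\theta}{\sin\pi v}=1+2\sum_{m\ge1}(-1)^m\cos(m\theta)\frac{v^2}{v^2-m^2}.
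\]
Taking $v=z/n$ and $\theta=2\pi(\tau_l-\frac12)$, we obtain
\begin{equation}\label{eq:symbol}
\Psi(z)=\sinc(z)\,\Phi(z),\qquad\Phi(z)=W-1+2\sum_{m\ge1}a_mR(z/m).
\end{equation}

Let $m_0$ be the least $m\ge1$ with $a_m\ne0$. We can write $a_m=\sum_\zeta b'_\zeta\zeta^m$, where $\zeta$ ranges over the $d'$ distinct numbers $e^{\pm2\pi i\tau_l}$ and $\sum b'_\zeta=1$. A Vandermonde matrix is invertible, so $a_1,\dots,a_{d'}$ cannot all vanish. Hence
\begin{equation}\label{eq:m0}
m_0\le d\ \text{ for symmetric nodes},\qquad m_0\le2d\ \text{ in general}.
\end{equation}
Elementary rules have $m_0=1$. Finally, for an integer $j\ge1$,
\begin{equation}\label{eq:tri}
\sum_{n\in S}w_nq_n(\cos2\pi j\,\cdot)=\sum_{n\in S,\ n\mid j}a_{j/n}w_n=(-1)^j\Psi(j).
\end{equation}
For $j\in m_0S$ these equations form a triangular system for $w$, with bounded entries and diagonal entries $a_{m_0}$.

\subsection{Three Tools}

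\paragraph{Scaling:}
Push $\mu$ and $\nu$ forward by $t\mapsto\lambda t$ and multiply their masses by $\lambda$. This preserves the density bound and replaces $u(x)$ by $\lambda u(x/\lambda)$. A feasible triple thus remains feasible, with $F$ multiplied by $\lambda$ and the cost by $\lambda^2$. In particular,
\begin{equation}\label{eq:scale}
F\le\gamma(\rho)\sqrt N\quad\text{for every feasible triple of cost at most }N .
\end{equation}

\paragraph{An analytic weight:}
For $0<b\le c$ let $\omega_b(z)=\exp(-b\sqrt{z^2+4})$. On $|y|\le1$ the root is analytic and differs from $|x|$ by a bounded amount. So $C^{-1}\le|\omega_b(z)|e^{b|x|}\le C$ there.

\paragraph{Discrepancy:}
The next lemma lets us pass between sums and integrals.

\begin{lemma}\label{lem:disc}
Let $\sigma$ be a signed measure on $[0,L]$ with $|\sigma([0,t])|\le3$ for all $t$. If $\Im z=\pm1$, then $\big|\int\log|z^2-t^2|\d\sigma(t)\big|\le C\log(2+L+|z|)$.
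\end{lemma}

\begin{proof}
Each of $t\mapsto\log|z\pm t|$ takes values in $[0,\log(L+|z|)]$ and has at most two monotone pieces. Integrate by parts.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{From a Method to a Feasible Triple}

\begin{proposition}\label{prop:lower}
Let $N\ge2$, let $S$ be a nonempty design with $m_0\sum_{n\in S}n\le N$, and let $w$ be any real weights, with error $\varepsilon$. Let $\nu_S$ be Lebesgue measure on $\bigcup_{n\in S}[m_0n-1,m_0n]$. Then $\varepsilon>0$, and there is a measure $\mu$ such that
\[
\big(\mu,\ \nu_S,\ \log(1/\varepsilon)-C\log N\big)
\]
is feasible, with cost at most $N$. For the midpoint or trapezoidal rule with the weights \eqref{eq:rich}, one may take $\mu=|S|\delta_0$.
\end{proposition}

\begin{proof}
The density and cost bounds on $\nu_S$ are immediate. Put $k=|S|\le N$ and $\Lambda=1+\sum|w_n|$.

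\emph{Step 1: a crude bound on the weights.}
By its definition, $|\Psi|+|\Psi'|\le C\Lambda$ on $|y|\le1$. Forward substitution in \eqref{eq:tri}, together with $1=W-\Psi(0)$, gives
\[
\Lambda\le C^{k}\max_{j=0,\dots,\lfloor N\rfloor}|\Psi(j)|.
\]
By the derivative bound, $|\Psi|\ge e^{-CN}\Lambda$ on some subinterval of $[0,N+1]$ of length $e^{-CN}$. So \eqref{eq:L2} yields
\begin{equation}\label{eq:crude}
1\le\Lambda\le e^{CN}\varepsilon .
\end{equation}

\emph{Step 2: a pointwise bound in a thin strip.}
The function $\Psi\omega_c$ decays exponentially in $|y|\le1$. By Plancherel and H\"older, its $L^2$ norm on the line $\Im z=y$ is log-convex in $y$. This norm is at most $C\varepsilon$ at $y=0$ by \eqref{eq:L2}, and at most $e^{CN}\varepsilon$ at $y=\pm1$ by \eqref{eq:crude}. It is therefore at most $C\varepsilon$ for $|y|\le1/N$. Put $\delta=1/(2N)$. The mean value inequality on discs of radius $\delta$ gives
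\begin{equation}\label{eq:point}
|\Psi(z)|\lesssim\varepsilon e^{c|x|}\qquad(|y|\le\delta).
\end{equation}
In particular $|W-1|\lesssim\varepsilon$. If $W<\frac12$, then $\varepsilon\ge N^{-C}$ and $\mu=\nu_S$ works. From now on assume $W\ge\frac12$. The weights \eqref{eq:rich} have $W=1$.

\emph{Step 3: removing the sum over $m$.}
This step is in the spirit of Lyness's M\"obius inversion of the Poisson summation formula \cite{lyness}. We use a contraction argument, which works for every rule. Put $\lambda_m=m_0/m$ and fix an integer $p\ge2$, depending only on the rule, with
\begin{equation}\label{eq:p}
\sum_{m>m_0}|a_m|\lambda_m^{2p-1}\le\tfrac12|a_{m_0}|.
\end{equation}
Define
\[
G(z)=\sum_{n\in S}\frac{w_n(m_0n)^{2-2p}}{z^2-(m_0n)^2}.
\]
Apply the identity
\[
\frac{\zeta^2}{\zeta^2-t^2}=-\sum_{j=1}^{p-1}\frac{\zeta^{2j}}{t^{2j}}+\frac{\zeta^{2p}t^{2-2p}}{\zeta^2-t^2}
\]
with $\zeta=\lambda_mz$ and $t=m_0n$ in \eqref{eq:symbol}. This gives
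\[
\Phi(z)=T(z)+z^{2p}H(z),\qquad H(z)=2\sum_{m\ge m_0}a_m\lambda_m^{2p}G(\lambda_mz),
\]
where $T$ is a polynomial of degree less than $2p$. The function $H$ is analytic in $|z|<1$, so $T$ is a Taylor polynomial of $\Phi$ at $0$.

On $|z|=\delta$ we have $|\Phi|\lesssim\varepsilon$ by \eqref{eq:point}. Cauchy's estimate shows that the coefficients of $T$ are $\lesssim\varepsilon$ in modulus. The maximum principle then gives $|H|\lesssim\varepsilon$ on $|z|\le\delta$. Elsewhere in the strip we use $|\sin\pi z|\ge\pi|y|$, which gives $|y\Phi(z)|\le|z\Psi(z)|$. Hence $\|H\|_*\lesssim\varepsilon$, where
\[
\|g\|_*=\sup_{0<|y|\le\delta}|y|e^{-c|x|}|g(z)|.
\]
Now $\|G\|_*<\infty$, because $G$ is a sum of simple fractions with real poles. Also $\|G(\lambda\,\cdot)\|_*\le\lambda^{-1}\|G\|_*$ for $0<\lambda\le1$. By \eqref{eq:p}, $\|H\|_*\ge|a_{m_0}|\|G\|_*$. Therefore $\|G\|_*\lesssim\varepsilon$.

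\emph{Step 4: returning to the real line.}
Write $G(z)=P(z^2)/D(z)$, with $D(z)=\prod_{n\in S}(z^2-m_0^2n^2)$ and $\deg P<k$. On $|y|\le\delta$ we have $|D(z)|\le|D(z+i)|$. The function $\omega_c(z)P(z^2)/D(z+i)$ is analytic in this strip, vanishes at infinity, and is $\lesssim\varepsilon$ in modulus on the boundary. By the maximum principle,
\begin{equation}\label{eq:P}
|P(x^2)|\lesssim\varepsilon e^{cx}|D(x+i)|\qquad(x\ge0).
\end{equation}

\emph{Step 5: making the numerator monic with real zeros.}
Put $L=N^2$ and $r=N^3$. The coefficient of $z^{-2p}$ in the Laurent series of $G$ on $|z|>N$ is $W$. So some $z_0$ with $|z_0|=r$ has $|G(z_0)|\ge r^{-2p}/2$. Since $|D(z_0)|\ge(r^2-N^2)^k$ and $k\le N$,
\begin{equation}\label{eq:z0}
(r^2+2L^2)^k\le Cr^{2k}\lesssim|P(z_0^2)|.
\end{equation}
Let $\zeta_j$ be the zeros of $P$, and choose $t_j\in[0,L]$ so that $t_j^2$ is the point of $[0,L^2]$ nearest to $\zeta_j$. Put $h_j=|\zeta_j-t_j^2|$. For $0\le x\le L$, projection onto a convex set gives $|x^2-\zeta_j|^2\ge|x^2-t_j^2|^2+h_j^2$. Since $|x^2-t_j^2|\le L^2$, it follows that
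\[
|x^2-\zeta_j|\ge|x^2-t_j^2|\max(1,h_j/L^2).
\]
By the triangle inequality, $|z_0^2-\zeta_j|\le(r^2+2L^2)\max(1,h_j/L^2)$. Set $t_j=0$ for $\deg P<j\le k$. Multiplying over $j$ and using \eqref{eq:P} and \eqref{eq:z0},
\begin{equation}\label{eq:prod}
\prod_{j=1}^k|x^2-t_j^2|\le(r^2+2L^2)^k\frac{|P(x^2)|}{|P(z_0^2)|}\lesssim\varepsilon e^{cx}|D(x+i)|\qquad(0\le x\le L).
\end{equation}

\emph{Step 6: feasibility.}
Let $\mu=\sum_{j=1}^k\delta_{t_j}$. We have $\int_{\mathbb R}\log(|s+i|/|s|)\d s=\pi$, and $\nu_S$ has density at most $1$. Together with Lemma~\ref{lem:disc}, this gives, for $0\le x\le L$,
\[
\int\log|x^2-t^2|\d\nu_S\ge\int\log|(x+i)^2-t^2|\d\nu_S-\pi\ge\log|D(x+i)|-C\log N .
\]
With \eqref{eq:prod} we obtain $u(x)\le cx+\log\varepsilon+C\log N$ on $[0,L]$. For $x>L$ we have $u(x)\le-k\log(1-N^{-2})\le1$, while $cx+\log\varepsilon\ge cN^2-CN\ge-C'$ by \eqref{eq:crude}. So the same inequality holds there, and the triple is feasible.

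For the last assertion, $m_0=1$ and $|a_m|=1$, so $p=2$ satisfies \eqref{eq:p}. The weights \eqref{eq:rich} give $R(z)=z^{2k}/D(z)$ by partial fractions. Thus $P(z^2)=z^{2k-4}$ if $k\ge2$, and $P$ is constant if $k=1$. In both cases every $t_j$ is $0$.
\end{proof}

\subsection{Adaptive, Nonlinear and Randomised Methods}

The following reductions are standard \cite{tww}. Run a deterministic method on $f=0$ and let $S$ be the design it selects. Project the representer of $I$ onto the orthogonal complement of the representers of $q_n$, $n\in S$, and normalise it to get $f$. The method cannot distinguish $f$, $-f$ and $0$, and $I(f)=e(S)$. Its error is therefore at least $e(S)$. Consequently $e_N$ is the minimum of $e(S)$ over designs of cost at most $N$.

By \eqref{eq:m0}, such a design has $m_0\sum n\le N$ for symmetric nodes, and $m_0\sum n\le2N$ in general. Proposition~\ref{prop:lower} and \eqref{eq:scale} give the two lower bounds. The empty design has a fixed positive error and satisfies them too.

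Now let $f\sim\mathcal{GP}(0,k_\rho)$ and condition on the method's random seed. The event that the method selects a given design $S$ is determined by the outputs on $S$. Given these outputs, $I(f)$ is Gaussian with standard deviation $e(S)\ge e_N$. Summing over $S$ gives $\mathbb P(|\hat I_N-I(f)|<t)\le t/e_N$. Take $t=N^{-2}e_N$ and apply the Borel--Cantelli lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{From a Feasible Triple to a Method}

In this subsection constants may also depend on the triple.

\begin{proposition}\label{prop:upper}
Let the rule be mirror-symmetric or a left or right Riemann sum. Let $(\mu,\nu,F)$ be feasible with $F>0$ and cost at most $1$. For large $N$ there are a design $S$ with $\sum_{n\in S}n\le N$ and weights with $W=1$ whose error is $\lesssim e^{-F\sqrt N}$. If $\nu$ is Lebesgue measure on an interval $[A,B]$, then $S$ consists of the consecutive integers from $A\sqrt N+O(1)$ to $B\sqrt N+O(1)$.
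\end{proposition}

\begin{proof}
\emph{Step 1: poles and zeros.}
Scale the triple by $\lambda=\sqrt N-C_0$ to obtain $\mu_\lambda$, $\nu_\lambda$ and $u_\lambda$. The measures are supported in $[0,C\lambda]$. Let $S$ be the set of integers $n\ge1$ with
\[
\lfloor\nu_\lambda([0,n])\rfloor>\lfloor\nu_\lambda([0,n-1])\rfloor .
\]
The density bound means that each such increase is exactly $1$. So $k=|S|$ is the integer part of the mass of $\nu_\lambda$, which tends to infinity because $F>0$ forces $\nu\ne0$. The counting function of $S$ is within $2$ of the distribution function of $\nu_\lambda$. Integration by parts gives $\sum_{n\in S}n\le\lambda^2+C\lambda$, with $C$ independent of $C_0$. This is at most $N$ for a suitable $C_0$. The assertion about intervals is immediate from the definition of $S$.

For $1\le j\le k-2$, let $t_j$ be the least $t$ with $\mu_\lambda([0,t])\ge j$. The counting function of the $t_j$ is within $3$ of the distribution function of $\mu_\lambda$.

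\emph{Step 2: weights.}
Put
\[
g(y)=\frac{\prod_{j}(y^2+t_j^2)}{\prod_{n\in S}(y^2+n^2)},\qquad\eta=\frac{\int_0^\infty y^2g(y)\d y}{\int_0^\infty g(y)\d y},\qquad R(z)=\frac{z^2(z^2+\eta)\prod_{j}(z^2-t_j^2)}{\prod_{n\in S}(z^2-n^2)}.
\]
All of $k$, $t_j$ and $n$ are $O(\sqrt N)$, so $C^{-1}\le y^4g(y)\le C$ for $y\ge N$. Splitting the numerator of $\eta$ at $y=N$ gives $\eta\le CN^2$.

Since $R(0)=0$ and $R(\infty)=1$, partial fractions give $R(z)=\sum_{n\in S}w_nz^2/(z^2-n^2)$ with $W=1$. These are our weights. The choice of $\eta$ ensures that
\begin{equation}\label{eq:odd}
\frac\pi2\sum_{n\in S}\frac{w_n}n=\int_0^\infty\frac{R(iy)}{y^2}\d y=\int_0^\infty(y^2-\eta)g(y)\d y=0 .
\end{equation}

\emph{Step 3: bounding $R$.}
On $\Im z=\pm1$, Lemma~\ref{lem:disc} gives
\[
\log|R(z)|\le u_\lambda(z)+C\log(N+|x|),
\]
where $u_\lambda(z)=\int\log|z^2-t^2|\d(\mu_\lambda-\nu_\lambda)$. For real $t$, the function $\log|z-t|$ is the Poisson integral of its boundary values. Hence
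\[
u_\lambda(x\pm i)=\frac1\pi\int_{\mathbb R}\frac{u_\lambda(x+s)}{1+s^2}\d s .
\]
The function $u$ satisfies \eqref{eq:feas} and tends to $0$ at infinity, so $u_\lambda\le C\lambda$ on $\mathbb R$. Combining this with \eqref{eq:feas},
\[
u_\lambda(x+s)\le c|x|-\lambda F+\min(c|s|,C\lambda).
\]
It follows that
\[
u_\lambda(x\pm i)\le\min\big(c|x|-F\sqrt N+C\log N,\ C\sqrt N\big).
\]
Put $b=c-1/N$. Using the first bound for $|x|\le N$ and the second for $|x|>N$, we find for large $N$ that
\[
|R(x\pm i)|\lesssim e^{b|x|-F\sqrt N}.
\]
The function $J(z)=\sinc(z)R(z)/z^2$ is entire and bounded on $|y|\le1$. The maximum principle for $J\omega_b$ gives $|J(x)|\lesssim e^{b|x|-F\sqrt N}$ on the real line.

\emph{Step 4: the error.}
For real $x$ and integers $m\ge1$ we have $|\sinc x|\le|\sinc(x/m)|$. So \eqref{eq:symbol} gives
\[
|\Psi(x)|\le Cx^2\sum_{m\ge1}m^{-2}|J(x/m)|\lesssim x^2e^{b|x|-F\sqrt N}.
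\]
For a mirror-symmetric rule, equality in \eqref{eq:L2} yields
\[
\varepsilon^2\lesssim e^{-2F\sqrt N}\int x^4e^{-2|x|/N}\d x\lesssim e^{-2F\sqrt N}.
\]
A Riemann sum differs from the trapezoidal sum by $\pm(f(0)-f(1))/(2n)$. These differences cancel by \eqref{eq:odd}, so the same bound holds.
\end{proof}

\subsection{The Posterior Mean}

Suppose that $\sum w_n(q_n-I)$ vanishes on $H_\rho$. Then its Fourier transform vanishes, so it annihilates $\cos2\pi jx$ for all $j\ge1$. The triangular system \eqref{eq:tri} gives $w=0$. Thus $K$ is positive definite.

When $W=1$, the squared error is $w^\top Kw$ by \eqref{eq:kE}. Under this constraint it is minimised by $w=K^{-1}\mathbf 1/\mathbf 1^\top K^{-1}\mathbf 1$, with minimum $v_S$. These are the weights of $m_S$. Proposition~\ref{prop:upper} therefore gives $\limsup N^{-1/2}\log\sqrt{v_{S_N}}\le-F$ for every $F\in(0,\gamma(\rho))$. Since $e_N\le\sqrt{v_{S_N}}$, Theorem~\ref{thm:lower} completes the proof. \qed

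\section{Proof of Theorem~\ref{thm:const}}\label{app:extremal}

Parts (a) and (b) use only Definition~\ref{def:feas} and scaling. Put $s_i=\sinh\theta_i$, $p_i=\cosh\theta_i$ and $\kappa=\theta_1/p_1=\theta_2/p_2$. Let $\arcosh_+t=\arcosh\max(t,1)$.

\subsection{An Upper Bound for Every $\rho$}

Let $\pi_a$ be the probability measure on $[0,a]$ with density $2/(\pi\sqrt{a^2-x^2})$. Its mean is $2a/\pi$. The classical formula for the potential of the arcsine law \cite{safftotik} gives, for $t\ge0$,
\[
\int\log|x^2-t^2|\d\pi_a(x)=2\log(a/2)+2\arcosh_+(t/a).
\]
Hence every feasible triple satisfies, for every $a>0$,
\begin{equation}\label{eq:dual}
F\le F+\int(cx-F-u)\d\pi_a\le4\rho a+2\int\arcosh_+(t/a)\d\nu(t).
\end{equation}
The second inequality is an equality if $\mu$ is supported in $[0,a]$.

Let $a_*=(2/(p_2^2-p_1^2))^{1/2}=4\kappa/\bar\gamma$. Then $A=a_*p_1$, $B=a_*p_2$ and $\int_A^Bt\d t=1$. Since $s_2-s_1=2\rho$,
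\[
4\rho a_*+2\int_A^B\arcosh(t/a_*)\d t=2a_*(p_2\theta_2-p_1\theta_1)=2a_*\kappa(p_2^2-p_1^2)=\bar\gamma .
\]
The function $V(t)=\arcosh_+(t/a_*)-\kappa t/a_*$ vanishes at $0$, $A$ and $B$. It is positive on $(A,B)$, negative elsewhere, and tends to $-\infty$. If $\nu$ has density $g\le1$ and cost at most $1$, it follows that
\begin{equation}\label{eq:slack}
4\rho a_*+2\int\arcosh_+(t/a_*)\d\nu\le\bar\gamma-2\int_0^\infty|V|\,|g-\mathbf 1_{[A,B]}|\d t,
\end{equation}
with equality if the cost is $1$. Together, \eqref{eq:dual} and \eqref{eq:slack} give $\gamma\le\bar\gamma$.

\subsection{Two Inequalities for $\rho\ge1$}

\begin{lemma}\label{lem:s1}
If $\rho\ge1$, then $s_1\ge5/(6\rho)$.
\end{lemma}

\begin{proof}
Let $\chi(s)=\arsinh(s)/\sqrt{1+s^2}$. By unimodality, $s\le s_1$ if and only if $\chi(s)\le\chi(s+2\rho)$. Take $s=5/(6\rho)$ and $v=s^2\le25/36$.

The quantity $\arsinh(s)/s=\int_0^1(1+vt^2)^{-1/2}\d t$ is convex in $v$. It equals $1$ at $v=0$, and at $v=25/36$ it is below $0.911<1-25/288$. So it is at most $1-v/8$. Using $2\rho=5/(3s)$,
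\[
\chi(s)^2\big(1+(s+2\rho)^2\big)=\frac{\arsinh^2s}{s^2}\Big(v+\frac{10}3-\frac5{9(1+v)}\Big)\le\Big(1-\frac v8\Big)^2(v+3.01).
\]
By the AM--GM inequality for $1-v/8$, $1-v/8$ and $(v+3.01)/4$, this is at most $4(0.9175)^3<3.09$. On the other hand $s+2\rho\ge17/6$, and $\arsinh^2(17/6)>3.11$. Thus $\chi(s)<\chi(s+2\rho)$.
\end{proof}

Put $\ell(y)=\log\big|\frac{1+y}{1-y}\big|$ and $\phi(r)=4\rho\arctan r+\ell(r/s_2)-\ell(r/s_1)$.

\begin{lemma}\label{lem:M}
If $\rho\ge1$, then $M(r):=\int_0^rt\phi(t)\d t\ge0$ for all $r\ge0$.
\end{lemma}

\begin{proof}
Let $Y=1.07$ and $\beta=13/4$. Then $\ell(Y)<3.39<\beta Y$. Also $Ys_1<s_2$, since $\theta/\cosh\theta$ has its maximum below $1.2$ and so $s_1<1.6$. We first show that
\begin{equation}\label{eq:beta}
\frac{4\rho}Y\arctan(Ys_1)+\frac{2s_1}{s_1+2\rho}\ge\beta .
\end{equation}
The left side increases with $s_1$, so by Lemma~\ref{lem:s1} we may replace $s_1$ by $5/(6\rho)$. Put $v=\rho^{-2}\le1$ and $\xi=\sqrt{1+0.8v}\ge1+v/3$. Shafer's inequality \cite{shafer} states that $\arctan y\ge3y/(1+2\sqrt{1+y^2})$ for $y\ge0$. Since $(5Y/6)^2<0.8$, it bounds the left side of \eqref{eq:beta} below by
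\[
\frac{10}{1+2\xi}+\frac{10v}{12+5v}=\frac{10}3-\frac{16v/3}{(\xi+1)(2\xi+1)}+\frac{10v}{12+5v}.
\]
As $(\xi+1)(2\xi+1)\ge6+2.6v$, this is at least $\frac{10}3-\frac{2v}{3(12+5v)}\ge\frac{10}3-\frac2{51}>\beta$. This proves \eqref{eq:beta}.

By concavity of $\arctan$, the bound $\ell(y)\ge2y$ on $[0,1)$, and \eqref{eq:beta},
\[
\phi(s_1y)\ge\beta y-\ell(y)\qquad(0\le y\le Y).
\]
Hence $M(s_1y)\ge s_1^2m(y)$ on $[0,Y]$, where
\[
m(y)=\int_0^yt(\beta t-\ell(t))\d t=\frac{\beta y^3}3-y-\frac{y^2-1}2\ell(y).
\]
For $y\le1$, convexity of $\ell$ gives $\int_0^yt\ell(t)\d t\le y^3\int_0^1t\ell(t)\d t=y^3$, so $m(y)\ge0$. On $(1,\infty)$ the function $\beta y-\ell(y)$ is increasing, with a zero at some $y_*<Y$. So the minimum of $m$ there is
\[
m(y_*)=y_*\Big(\frac\beta2-1-\frac{\beta y_*^2}6\Big)>0,
\]
since $Y^2<15/13$. Thus $M\ge0$ on $[0,Ys_1]$.

On $[Ys_1,s_2)$ the function $\phi$ is increasing, and $\phi(Ys_1)\ge\beta Y-\ell(Y)>0$. For $r>s_2$ we have $\ell(r/s_2)>\ell(r/s_1)$, so again $\phi>0$. Hence $M$ increases beyond $Ys_1$.
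\end{proof}

\subsection{The Extremal Triple for $\rho\ge1$}

Let $r(z)=z\sqrt{1-z^{-2}}$ and, with principal branches,
\[
\Gamma(z)=4\rho\arcsin\frac1z-\int_{s_1}^{s_2}\frac{2r(z)}{r(z)^2-s^2}\d s .
\]
This function is odd, analytic off $[-1,1]\cup\pm[p_1,p_2]$, and real on the rest of the real axis. It is $O(z^{-3})$ at infinity, because $s_2-s_1=2\rho$. Its boundary values have at worst logarithmic singularities. Cauchy's formula therefore gives
\[
\Gamma(z)=\int_0^\infty\frac{2z\,\sigma(t)}{z^2-t^2}\d t,\qquad\sigma(t)=-\frac1\pi\Im\Gamma(t+i0),\qquad\int_0^\infty\sigma(t)\d t=0 .
\]

For $0<x<1$ put $v=\sqrt{1-x^2}$. At $z=x+i0$ we have $r=iv$ and $\arcsin(1/z)=\pi/2-i\artanh v$. So $\Re\Gamma=c$, and
\[
\pi\sigma(x)=4\rho\artanh v-\int_{s_1}^{s_2}\frac{2v\d s}{v^2+s^2}\ge4\rho v\Big(1-\frac1{s_1s_2}\Big)>0 .
\]
Here we used $s_1s_2\ge2\rho s_1\ge5/3$, from Lemma~\ref{lem:s1}.

For $x>1$ put $r=\sqrt{x^2-1}$. Then $\sigma=-\mathbf 1_{[p_1,p_2]}$ almost everywhere. Since $\arcsin(1/x)=\pi/2-\arctan r$, we also have $\Re\Gamma=c-\phi(r)$.

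Let $\mu$ have density $\sigma$ on $[0,1]$, and let $\nu$ be Lebesgue measure on $[p_1,p_2]$. These are positive measures of equal mass. Their potential $u$ is continuous, and $u'(x)=\Re\Gamma(x+i0)$ except at finitely many points. With $F=-u(0)$ we get $u(x)=cx-F$ on $[0,1]$. For $x>1$,
\[
cx-F-u(x)=\int_0^r\frac{t\phi(t)}{\sqrt{1+t^2}}\d t=\frac{M(r)}{\sqrt{1+r^2}}+\int_0^r\frac{tM(t)}{(1+t^2)^{3/2}}\d t\ge0
\]
by Lemma~\ref{lem:M}. So the triple is feasible.

Scale it by $a_*$. Now $\nu$ is Lebesgue measure on $[A,B]$, the cost is $1$, the measure $\mu$ is supported in $[0,a_*]$, and \eqref{eq:feas} is an equality on $[0,a_*]$. Thus \eqref{eq:dual} at $a=a_*$ and \eqref{eq:slack} are equalities, and $F=\bar\gamma$. This proves (a).

\subsection{Narrow Strips and Optimal Designs}

For $\rho=1$, the function $\chi(s)-\chi(s+2)$ changes sign between $0.845$ and $0.846$. So $\theta_1<0.7682$ and $\theta_2>1.7682$, which gives $\gamma(1)>4.50$. Let $\rho\le1$. If $(\mu,\nu,F)$ is feasible for half-width $1$ with cost $1$, then $(\rho\mu,\rho\nu,\rho F)$ is feasible for half-width $\rho$ with cost $\rho$. By \eqref{eq:scale}, $\gamma(\rho)\ge\gamma(1)\sqrt\rho$.

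Conversely, $\arcosh_+t\le\lambda_*t$, where $\lambda_*=\max_\theta\theta/\cosh\theta=0.6627\ldots$ is the Laplace limit. So \eqref{eq:dual} gives
\[
\gamma(\rho)\le\min_{a>0}(4\rho a+2\lambda_*/a)=\sqrt{32\lambda_*\rho}<4.61\sqrt\rho .
\]
This proves (b).

For the first statement of (c), apply Proposition~\ref{prop:upper} to the extremal triple, and recall that $m_S$ is optimal among weights with $W=1$. For the second, apply Proposition~\ref{prop:lower} to $S_N$ with its optimal weights, and scale by $N^{-1/2}$. The resulting triples have cost at most $1$ and $F\to\bar\gamma$. Their densities $g_N$ are the indicators of $N^{-1/2}\bigcup_{n\in S_N}[n-1,n]$. By \eqref{eq:dual} and \eqref{eq:slack}, $\int|V||g_N-\mathbf 1_{[A,B]}|\to0$. Since $|V|$ is bounded away from zero outside any neighbourhood of $\{0,A,B\}$, we get $\int|g_N-\mathbf 1_{[A,B]}|\to0$. This is the claim. \qed

\section{Details of Theoretical Assessment}\label{app:assess}

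\subsection{Proof of Corollary~\ref{cor:seq}}

A harmonic design has $k\le\sqrt{2N}$. After scaling by $N^{-1/2}$, the measure $\nu_S$ is dominated by Lebesgue measure on $[0,\sqrt2]$. By Proposition~\ref{prop:lower} and \eqref{eq:dual}, the exponent is at most
\[
\min_{a>0}\Big(4\rho a+2\int_0^{\sqrt2}\arcosh_+(t/a)\d t\Big)=\sqrt8\arsinh(2\rho),
\]
where the minimum is attained at $a=\sqrt{2/(1+4\rho^2)}$. For $\rho\ge1$ this is less than $\gamma(\rho)$ by \eqref{eq:slack}, because $A>0$. For $\rho\le1$, use $\sinh\theta\ge\theta+\theta^3/6\ge2\theta^2/\sqrt6$. This gives $\sqrt8\arsinh(2\rho)\le(8\sqrt6\rho)^{1/2}<4.43\sqrt\rho<\gamma(\rho)$.

For a general design, Proposition~\ref{prop:lower} and \eqref{eq:dual} with $a=1$ give
\[
\log(1/e(S))\le4\rho+2|S|\log(2N)+C\log N .
\]
The second statement follows. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

After scaling, Proposition~\ref{prop:lower} gives feasible triples of cost at most $1$ with $F=N^{-1/2}\log(1/\varepsilon_N)-o(1)$ and $\mu=m\delta_0$, where $m$ is the mass of $\nu$. Since $\log|1-y^2|\le2y/e$ for $y\ge0$,
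\[
F\le cx-u(x)=cx+\int\log\Big|1-\frac{t^2}{x^2}\Big|\d\nu(t)\le cx+\frac2{ex}.
\]
Minimising over $x>0$ gives $F\le4\sqrt{\pi\rho/e}$. For $\rho\le1$ this is less than $\gamma(\rho)$.

Let $\rho\ge1$, and suppose that $F\to\gamma(\rho)$ along a subsequence. By \eqref{eq:dual} and \eqref{eq:slack}, eventually $m\ge(B-A)/2$, and $\int(cx-F-u)\d\pi_{a_*}\to0$ with a nonnegative integrand. The density bound gives $-\int\log|x^2-t^2|\d\nu\le2$. Hence $u(x)\le(B-A)\log x+2$ on $(0,1)$. The integrand therefore exceeds $1$ on a fixed interval $(0,x_0)$, which is a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:simpson}}

Simpson's rule is mirror-symmetric, with $d=2$ and $a_1=\frac13-\frac23\ne0$. Thus $m_0=1$, and the budget allows $\sum_{n\in S}n\le N/2$. Apply Proposition~\ref{prop:lower}, the bound \eqref{eq:scale} and Proposition~\ref{prop:upper} with $N/2$ in place of $N$. \qed

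\end{document}
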